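# Exponential Family Matrix Completion under Structural Constraints: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a structured matrix from randomly sampled entries observed through an exponential family. Gunasekar, Ravikumar and Ghosh bounded the error of the maximum likelihood estimator regularized by any decomposable norm. Their proof combines symmetrization, the contraction principle, a concentration inequality and a peeling argument. We prove the same theorem with a rescaling and one short induction on the number of samples. The induction extends the Chernoff lower tail bound from a single matrix to a whole set of matrices. The proof quotes no result on empirical processes, and all its constants are explicit.

## 1 Introduction

Matrix completion asks for an estimate of a large matrix from noisy observations of a few of its entries. The observations may be ratings, counts or binary responses, and the matrix may have low rank, few nonzero rows or some other structure. Gunasekar et al. (2014) treat these cases together, with an exponential family for the noise and a decomposable norm for the structure. Their main theorem bounds the Frobenius error of a convex $M$-estimator. Its difficult part is *restricted strong convexity* (RSC): the sample must see a fixed share of the squared norm of every structured matrix that is not too spiky.

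For the nuclear norm, Negahban and Wainwright (2012) proved RSC by covering and peeling. Klopp (2014) removed the covering, which left four steps: symmetrize, contract, concentrate, and sum over shells. Gunasekar et al. (2014) follow these four steps for decomposable norms. Later work treats exponential families under nonuniform sampling (Lafond, 2015) and arbitrary norms (Gunasekar et al., 2015), and refines the peeling (Wainwright, 2019, Chapter 10; Liu and Weng, 2024). It is known that rescaling can replace peeling over star-shaped classes (Bartlett and Mendelson, 2006). Even then, the argument rests on three separate theorems about empirical processes. The question we ask is whether these are needed.

In this paper we show that they are not. RSC is a lower bound on a sum of nonnegative terms, and for a single matrix it follows from the inequality $e^{-u}\le 1-u/2$ on $[0,1]$. Our key step (Lemma 2) carries out this computation with a minimum over matrices inside the exponential. Each sample costs one Rademacher term, and these terms add up to the complexity measure in the theorem. The whole induction is about as long as the usual proof of the contraction principle alone.

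Several ingredients are borrowed. The deterministic Lemma 1 is the standard argument of Negahban et al. (2012), as adapted by Gunasekar et al. (2014), and the split into two cases goes back to Negahban and Wainwright (2012). Pairing two maximizers and carrying an arbitrary offset through an induction are devices from proofs of the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003; Maurer, 2016). Maxima that mix observed losses with Rademacher terms serve as potentials in Rakhlin et al. (2012). Kanade et al. (2022) obtain related exponential moment bounds from an exponential Efron–Stein inequality. Our contribution is the direct proof of Lemma 2, in which one pairing yields the complexity term and the exponential tail together.

### 1.1 Notations and Preliminaries

Matrices are real and of size $m\times n$, with $m\le n$ and $n\ge2$. For a position $x\in[m]\times[n]$, we write $U_x$ for the entry of $U$ at $x$, and $E_x$ for the matrix with a one at $x$ and zeros elsewhere. We put $\langle U,V\rangle=\sum_xU_xV_x$, $\|U\|_F^2=\langle U,U\rangle$ and $\|U\|_{\max}=\max_x|U_x|$. The orthogonal projection of $U$ onto a subspace $\mathcal S$ is $U_{\mathcal S}$. The dual of a norm $\mathcal R$ is $\mathcal R^*(V)=\sup_{\mathcal R(U)\le1}\langle U,V\rangle$.

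**Definition 1 (Subspace compatibility constants).** For a norm $\mathcal R$ and a nonzero subspace $\overline{\mathcal M}$,
$$
\Psi=\sup_{U\in\overline{\mathcal M}\setminus\{0\}}\frac{\mathcal R(U)}{\|U\|_F},
\qquad
\Psi_{\min}=\inf_{U\ne0}\frac{\mathcal R(U)}{\|U\|_F}\le\Psi .
$$

**Definition 2 (Spikiness ratio).** For $U\neq0$, let $\alpha_{\rm sp}(U)=\sqrt{mn}\,\|U\|_{\max}/\|U\|_F$. This ratio is at least one.

## 2 Exponential Family Matrix Completion

Let $\Theta^*$ be the unknown matrix. The data matrix $X$ has independent entries with densities
$$
P(X_x\mid\Theta^*_x)=h(X_x)\exp\big(X_x\Theta^*_x-G(\Theta^*_x)\big),
$$
where $G:\mathbb R\to\mathbb R$ is strictly convex and analytic. We apply $g=G'$ to matrices entrywise.

**Uniformly sampled observations.** The sample $\Omega=(\omega_1,\dots,\omega_N)$ consists of $N=|\Omega|$ independent uniform positions, with repetitions kept. Define
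$$
\mathcal P_\Omega(U)=\sum_{k=1}^NU_{\omega_k}E_{\omega_k},
\qquad
\|U\|_\Omega^2=\frac{mn}{N}\sum_{k=1}^NU_{\omega_k}^2 .
$$

**Log-likelihood.** Up to an additive constant, the rescaled negative log-likelihood and its gradient are
$$
\mathcal L(\Theta)=\frac{mn}{N}\sum_{k=1}^N\big(G(\Theta_{\omega_k})-X_{\omega_k}\Theta_{\omega_k}\big),
\qquad
\nabla\mathcal L(\Theta)=-\frac{mn}{N}\,\mathcal P_\Omega\big(X-g(\Theta)\big).
$$

## 3 Main Result and Consequences

The assumptions are those of Gunasekar et al. (2014).

**Assumption 1 (Decomposable norm).** There are subspaces $\mathcal M\subseteq\overline{\mathcal M}$ with $\Theta^*\in\mathcal M$, and the norm $\mathcal R$ satisfies $\mathcal R(U+V)=\mathcal R(U)+\mathcal R(V)$ for all $U\in\mathcal M$ and $V\in\overline{\mathcal M}^\perp$.

**Assumption 2 (Curvature).** For some $\eta>0$ and all $u\in\mathbb R$, we have $G''(u)\ge e^{-\eta|u|}$.

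**Assumption 3 (Bounded entries).** For a known $\alpha^*>0$, we have $\|\Theta^*\|_{\max}\le\alpha^*/\sqrt{mn}$.

We abbreviate $\gamma=e^{-\eta\alpha^*/\sqrt{mn}}\le1$.

### 3.1 $M$-estimator for Generalized Matrix Completion

For $\lambda>0$, the estimator is any
$$
\widehat\Theta\in\operatorname*{argmin}_{\|\Theta\|_{\max}\le\alpha^*/\sqrt{mn}}\ \mathcal L(\Theta)+\lambda\mathcal R(\Theta). \tag{1}
$$
The regularization parameter is required to satisfy
$$
\frac\lambda2\ \ge\ \frac{mn}{N}\,\mathcal R^*\big(\mathcal P_\Omega(X-g(\Theta^*))\big)=\mathcal R^*\big(\nabla\mathcal L(\Theta^*)\big). \tag{2}
$$

### 3.2 Main Results

Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, independent of $\Omega$, and set
$$
\kappa=\kappa_{\mathcal R}(n,N)=\frac{\sqrt{mn}}{N}\,\mathbb E\,\mathcal R^*\Big(\sum_{k=1}^N\epsilon_kE_{\omega_k}\Big).
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\beta>0$, and let $c_0>0$ be large enough that*
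$$
c_0^4\ge64(1+\beta)N/n^2. \tag{3}
$$
*(For $N\le n^2$, any $c_0\ge3(1+\beta)^{1/4}$ will do.) Put $K_\beta=1/10$ and suppose that*
$$
\mu_{\mathcal L}:=e^{-2\eta\alpha^*/\sqrt{mn}}\left(K_\beta-\frac{64}{c_0}\sqrt{\frac{N\kappa^2}{n\log n}}\right)>0 .
$$
*Then, with probability at least $1-e^{-(1+\beta)\Psi_{\min}^4\log^2n}$, every estimator (1) with $\lambda$ satisfying (2) obeys*
$$
\|\widehat\Theta-\Theta^*\|_F^2\le\Psi^2\max\left\{\frac{3\lambda^2}{2\mu_{\mathcal L}^2},\ \frac{c_0^2\alpha^{*2}n\log n}{N}\right\}. \tag{4}
$$
*Whether or not (3) holds, the same conclusion is valid with probability at least $1-e^{-c_0^2\Psi^2n\log n/16}$.*

**Remark 1.** This is Theorem 1 of Gunasekar et al. (2014), with an explicit value for the constant $K_\beta$ whose existence is asserted there. Their hypothesis $N\ge c_0\Psi^2n\log n$ is not needed, nor is the factor $4$ in their failure probability.

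**Remark 2.** Condition (3) makes their phrase "large enough $c_0$" precise. Their proof uses $N\le n^2$ (Appendix A.1.2 of the arXiv version) and chooses $c_0$ in terms of $\beta$ (Section 4.3 there), so (3) imposes nothing further. Appendix B below shows that, for general norms, (3) is necessary up to its numerical constant.

### 3.3 Corollary

The same proof gives a bound at every confidence level, with no positivity condition.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, and let $t>0$. With probability at least $1-e^{-t}$, every estimator (1) with $\lambda$ satisfying (2) obeys*
$$
\|\widehat\Theta-\Theta^*\|_F\le\max\Big\{24\lambda\Psi/\gamma,\ \ 128\,\alpha^*\Psi\kappa,\ \ 4\alpha^*\sqrt{t/N}\Big\}.
$$

For the nuclear norm, bounds of this form appear in Klopp (2014) and Lafond (2015) with a slower last term, and in Liu and Weng (2024).

## 4 Proof

The argument uses two lemmas, one deterministic and one probabilistic. Both are proved in Appendix A.

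### 4.1 Proof of Theorem 1

Let $\widehat\Delta=\widehat\Theta-\Theta^*$. There are two steps: the optimality of $\widehat\Theta$ bounds $\|\widehat\Delta\|_\Omega$ from above, and RSC bounds it from below unless $\widehat\Delta$ is already small.

**Lemma 1.** *Under Assumptions 1–3 and condition (2),*
$$
\mathcal R(\widehat\Delta)\le4\Psi\|\widehat\Delta\|_F
\qquad\text{and}\qquad
\gamma\|\widehat\Delta\|_\Omega^2\le3\lambda\Psi\|\widehat\Delta\|_F .
$$

Set
$$
\sigma=\frac{c_0\Psi}{2}\sqrt{\frac{n\log n}{N}},
\qquad\text{so that}\qquad
\mu_{\mathcal L}=\gamma^2\Big(\frac1{10}-\frac{32\Psi\kappa}{\sigma}\Big).
$$

**Case 1:** $\|\widehat\Delta\|_F\le2\alpha^*\sigma$. Squaring gives (4), through the second term of the maximum.

**Case 2:** $\|\widehat\Delta\|_F>2\alpha^*\sigma$. Since $\sqrt{mn}\,\|\widehat\Delta\|_{\max}\le2\alpha^*$, we have $\alpha_{\rm sp}(\widehat\Delta)<1/\sigma$. By Lemma 1, the following result therefore applies to $\widehat\Delta$. It is proved in Section 4.3.

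**Theorem 2 (Restricted Strong Convexity).** *Let $\sigma>0$. With probability at least $1-e^{-N\sigma^2/4}$, every $U\ne0$ with $\mathcal R(U)\le4\Psi\|U\|_F$ and $\alpha_{\rm sp}(U)\le1/\sigma$ satisfies*
$$
\|U\|_\Omega^2\ge\frac14\Big(1-\frac{32\Psi\kappa}{\sigma}\Big)\|U\|_F^2 .
$$

**Remaining steps.** Since $\gamma\le1$ and $\mu_{\mathcal L}>0$, we have $10\mu_{\mathcal L}\le\gamma(1-32\Psi\kappa/\sigma)$. On the event of Theorem 2, Lemma 1 now gives
$$
\tfrac52\,\mu_{\mathcal L}\|\widehat\Delta\|_F^2\le\gamma\|\widehat\Delta\|_\Omega^2\le3\lambda\Psi\|\widehat\Delta\|_F .
$$
Thus $\|\widehat\Delta\|_F\le\frac65\lambda\Psi/\mu_{\mathcal L}$, and (4) follows because $(6/5)^2<3/2$.

The exponent in the failure probability is $N\sigma^2/4=c_0^2\Psi^2n\log n/16$, which proves the last assertion of the theorem. If $\sigma>1$, Case 2 cannot occur because $\alpha_{\rm sp}\ge1$, so (4) holds surely. If $\sigma\le1$, then (3) gives
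$$
\frac{N\sigma^2}{4}\ge\frac{N\sigma^4}{4}=\frac{c_0^4n^2}{64N}\,\Psi^4\log^2n\ge(1+\beta)\Psi_{\min}^4\log^2n. \qquad\square
$$

### 4.2 Proof of Corollary 1

Use the same two cases with $\sigma=\max\{64\Psi\kappa,\,2\sqrt{t/N}\}$. Case 1 gives the last two terms. With probability at least $1-e^{-t}$, Theorem 2 gives $\|\widehat\Delta\|_\Omega^2\ge\|\widehat\Delta\|_F^2/8$ in Case 2, and Lemma 1 then gives the first term. $\square$

### 4.3 Proof of Theorem 2

**Lemma 2 (Uniform Chernoff bound).** *Let $\mathcal E$ be a nonempty compact set of matrices $U$ with $\|U\|_{\max}\le1$ and $\|U\|_F=\sigma\sqrt{mn}$. Then $Z=\min_{U\in\mathcal E}\sum_{k=1}^NU_{\omega_k}^2$ satisfies*
$$
\mathbb E\,e^{-Z}\le\exp\Big(-\frac{N\sigma^2}{2}+2\,\mathbb E\max_{U\in\mathcal E}\sum_{k=1}^N\epsilon_kU_{\omega_k}\Big).
$$

The hypotheses and conclusion of Theorem 2 are invariant under scaling of $U$. It therefore suffices to consider the compact set
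$$
\mathcal E=\big\{U:\ \|U\|_F=\sigma\sqrt{mn},\ \ \|U\|_{\max}\le1,\ \ \mathcal R(U)\le4\Psi\sigma\sqrt{mn}\big\},
$$
which we may assume is nonempty. Since $\sum_k\epsilon_kU_{\omega_k}\le\mathcal R(U)\,\mathcal R^*(\sum_k\epsilon_kE_{\omega_k})$, the expected maximum in Lemma 2 is at most $4N\Psi\kappa\sigma$. Markov's inequality for $e^{-Z}$ gives
$$
\mathbb P\Big(Z\le\frac{N\sigma^2}{4}-8N\Psi\kappa\sigma\Big)\le e^{-N\sigma^2/4}.
$$
The theorem follows, because $\|U\|_\Omega^2/\|U\|_F^2\ge Z/(N\sigma^2)$ for all $U\in\mathcal E$. $\square$

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 2

All maxima are over $\mathcal E$, and all expectations are finite sums.

**One sample.** Let $B:\mathcal E\to\mathbb R$ be continuous, with maximizer $V$. For each position $x$ and each $U\in\mathcal E$ we have $V_x^2-U_x^2\le2|U_x-V_x|$. Hence
$$
\begin{aligned}
\max B+\max_U\big[B(U)-U_x^2\big]+V_x^2
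&\le\max_{U,U'}\big[B(U)+B(U')+2|U_x-U'_x|\big]\\
&=\max_U\big[B(U)+2U_x\big]+\max_U\big[B(U)-2U_x\big].
\end{aligned}
$$
The equality holds because symmetry in $U$ and $U'$ lets us drop the absolute value. The matrix $V$ does not depend on $x$, so $V_x^2$ has average $\sigma^2$. Average over $x$ and divide by two. For a uniform position $\omega$ and an independent uniform sign $\epsilon$, this gives
$$
\frac12\Big(\max B+\mathbb E\max_U\big[B(U)-U_\omega^2\big]\Big)\le-\frac{\sigma^2}{2}+\mathbb E\max_U\big[B(U)+2\epsilon U_\omega\big]. \tag{5}
$$

**Induction.** Put $S_k(U)=2\sum_{i\le k}\epsilon_iU_{\omega_i}$. We show that for $0\le k\le N$ and every continuous $A:\mathcal E\to\mathbb R$,
$$
\mathbb E\exp\max_U\Big[A(U)-\sum_{i\le k}U_{\omega_i}^2\Big]\le\exp\Big(-\frac{k\sigma^2}{2}+\mathbb E\max\,[A+S_k]\Big). \tag{6}
$$
The lemma is the case $k=N$, $A=0$.

For $k=0$ the two sides are equal. Assume (6) for $k-1$, and define
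$$
B=A+S_{k-1},\qquad b=\mathbb E\max B,\qquad d(x)=b-\mathbb E\max_U\big[B(U)-U_x^2\big].
$$
Then $0\le d(x)\le1$, since $0\le U_x^2\le1$. Condition on $\omega_k=x$ and apply the induction hypothesis to the function $A(U)-U_x^2$. This bounds the left side of (6) by
$$
e^{-(k-1)\sigma^2/2+b}\ \mathbb E\,e^{-d(\omega_k)}\le\exp\Big(-\frac{(k-1)\sigma^2}{2}+b-\frac12\,\mathbb E\,d(\omega_k)\Big),
$$
where we used $e^{-u}\le1-u/2$ on $[0,1]$ and then $1-v\le e^{-v}$. Finally, $B$ is independent of $(\omega_k,\epsilon_k)$, so (5), applied conditionally on $B$, gives
$$
b-\frac12\,\mathbb E\,d(\omega_k)=\frac12\,\mathbb E\Big(\max B+\max_U\big[B(U)-U_{\omega_k}^2\big]\Big)\le-\frac{\sigma^2}{2}+\mathbb E\max\,[A+S_k].
$$
This proves (6) for $k$. $\square$

### A.2 Proof of Lemma 1

Let $p=\mathcal R(\widehat\Delta_{\overline{\mathcal M}})$ and $q=\mathcal R(\widehat\Delta_{\overline{\mathcal M}^\perp})$. Then $\mathcal R(\widehat\Delta)\le p+q$ and $p\le\Psi\|\widehat\Delta\|_F$. We have $G''\ge\gamma$ between corresponding entries of $\Theta^*$ and $\widehat\Theta$, so Taylor's formula and (2) give
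$$
\mathcal L(\widehat\Theta)-\mathcal L(\Theta^*)\ge\frac\gamma2\|\widehat\Delta\|_\Omega^2-\frac\lambda2(p+q).
$$
The triangle inequality and Assumption 1 give
$$
\lambda\mathcal R(\widehat\Theta)-\lambda\mathcal R(\Theta^*)\ge\lambda(q-p).
$$
Since $\Theta^*$ is feasible in (1), the two left sides sum to at most zero. Hence $0\le\gamma\|\widehat\Delta\|_\Omega^2\le\lambda(3p-q)$. It follows that $\mathcal R(\widehat\Delta)\le4p$ and $\gamma\|\widehat\Delta\|_\Omega^2\le3\lambda p$, which prove both claims. $\square$

## Appendix B. The Condition on $c_0$

This appendix supports Remark 2 and is not used in the proof. Fix $c_0\ge1$, $\beta>0$ and any value $K_\beta>0$. Let $m=n$ be even, and suppose that
$$
16c_0^4\le(1+\beta)N/n^2,\qquad N\ge\max\{5,(512/K_\beta)^2\}.
$$
We construct an instance in which (4) fails with probability greater than $4e^{-(1+\beta)\Psi_{\min}^4\log^2n}$.

Take observations in $\{-1,1\}$ with $G(u)=\log\cosh u$, so that Assumption 2 holds with $\eta=2$. Let $\Theta^*$ equal $\alpha^*/n$ on half of the positions and zero on the rest. Put $\mathcal M=\overline{\mathcal M}=\operatorname{span}(\Theta^*)$ and
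$$
\mathcal R(U)=s\|U_{\mathcal M}\|_F+T\|U_{\mathcal M^\perp}\|_F,\qquad s=\sqrt{\frac{N}{4c_0^2n\log n}},\qquad T\ge ns .
$$
Then Assumptions 1 and 3 hold, $\Psi=\Psi_{\min}=s$, and $N\ge c_0\Psi^2n\log n$. The matrix $Y=\sum_k\epsilon_kE_{\omega_k}$ has $\mathbb E\|Y_{\mathcal M}\|_F^2=N/n^2$ and $\mathbb E\|Y\|_F^2=N$. Since $\mathcal R^*(Y)\le\|Y_{\mathcal M}\|_F/s+\|Y\|_F/T$, we get $\kappa\le2/(s\sqrt N)$. Therefore
$$
\mu_{\mathcal L}\ge\gamma^2\big(K_\beta-256/\sqrt N\big)\ge\gamma^2K_\beta/2 .
$$
Choose $\lambda=2\mathcal R^*(\nabla\mathcal L(\Theta^*))+1/T$, which satisfies (2).

With probability $2^{-N}$ the sample misses the support of $\Theta^*$. On this event, $\nabla\mathcal L(0)=\nabla\mathcal L(\Theta^*)$ lies in $\mathcal M^\perp$ and has Frobenius norm at most $n^2$, so $\lambda\le(2n^2+1)/T$. Convexity and (2) give $\mathcal L(\Theta)+\lambda\mathcal R(\Theta)\ge\mathcal L(0)+\frac\lambda2\mathcal R(\Theta)$ for all $\Theta$. Hence $\widehat\Theta=0$, and the squared error is $\alpha^{*2}/2$.

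For large $T$, the right side of (4) on this event is only $\alpha^{*2}/4$. Thus (4) fails with probability at least
$$
2^{-N}>4e^{-N}\ge4e^{-(1+\beta)\Psi_{\min}^4\log^2n},
$$
where the last step uses $(1+\beta)s^4\log^2n=(1+\beta)N^2/(16c_0^4n^2)\ge N$. $\square$
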